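# ADAM AS BLOCKWISE WEIGHTED DESCENT: EXACT DIMENSION-FREE RATES AND A MOMENT THRESHOLD AT 4/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case dimension-free rate of bias-corrected Adam under $L$-smoothness and $p$-affine variance, for a fixed stability constant. For every horizon $T$ and every $(\beta_1,\beta_2)\in[0,1)^2$, the best learning rate gives an expected average gradient norm of exact order

$$\min\Big\{1,\;T^{-1/4}+\sqrt{1-\max\{\beta_1,\beta_2\}}+\frac1{\sqrt{(1-\beta_1)T}}\Big\}.$$

The previous dimension-free guarantee under these assumptions was an upper bound for the single choice $1-\beta_1=T^{-1/2}$. Our formula holds for the $L^r$ norm of the gradient for all $1\le r\le4/3$, and $4/3$ cannot be increased. For $4/3\le r\le2$, the optimally tuned rate is exactly $T^{-1/(3r)}$. In particular, Adam's dimension-free rate for the mean squared gradient is $\Theta(T^{-1/3})$, whereas SGD attains $T^{-1/2}$. The upper bounds follow from a pathwise descent inequality on blocks of iterations.

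## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is mostly used on models with very many parameters, which makes dimension-free guarantees especially relevant. Most analyses under second-moment noise do not provide them (Wang et al., 2023; Jin et al., 2026a;c). Li et al. (2023) remove the dimension under bounded or sub-Gaussian noise.

The closest work, Anonymous (2026, Theorem 4.2 and Corollary 4.3), removes the dimension under $p$-affine variance. It proves $\frac1T\sum_t\mathbb E\|\nabla F(x_t)\|=O(T^{-1/4})$ when $1-\beta_1=T^{-1/2}$. No stochastic first-order method has a better exponent (Arjevani et al., 2023). However, that theorem covers one value of $\beta_1$, which excludes constant momentum and RMSProp. It also controls only the first moment of the gradient norm.

We remove both restrictions and prove matching lower bounds. Write

$$\mathcal G_r=\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^r\Big)^{1/r},\qquad \Psi=\min\Big\{1,\;T^{-1/4}+\sqrt{1-\max\{\beta_1,\beta_2\}}+\frac1{\sqrt{(1-\beta_1)T}}\Big\}.$$

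Table 1: Guarantees for Adam at the gradient-norm scale. A $\Theta$ entry includes a lower bound for every constant learning rate.

| Reference | Decay parameters | Noise | Criterion | Free of $d$ | Rate |
|---|---|---|---|---|---|
| Wang et al. (2023) | $1-\beta_2\asymp1/T$ | Coordinate-wise affine | $\mathcal G_1$ | No | $O(T^{-1/4})$ |
| Li et al. (2023) | Tuned $\beta_1\to1$ | Sub-Gaussian | High probability | Yes | $\tilde O(T^{-1/4})$ |
| Jin et al. (2026c) | Fixed $\beta_1$, $\beta_2=1-1/T$ | Bounded variance | $\mathcal G_2$ | No | $\Theta(T^{-1/4})$ |
| Anonymous (2026) | $1-\beta_1=T^{-1/2}$ | $p$-affine | $\mathcal G_1$ | Yes | $O(T^{-1/4})$ |
| **Theorem 5.1** | **Every pair** | $p$-affine | $\mathcal G_r$, $1\le r\le\frac43$ | Yes | $\Theta(\Psi)$ |
| **Theorem 5.2** | Best pair | $p$-affine | $\mathcal G_r$, $\frac43\le r\le2$ | Yes | $\Theta(T^{-1/(3r)})$ |

- **Convergence for all decay parameters.** We prove $\mathcal G_{4/3}=O(\Psi)$ with no condition on $\beta_1$ or $\beta_2$. Constant momentum attains the dimension-free rate $T^{-1/4}$ whenever $1-\beta_2=O(T^{-1/2})$.
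- **Matching lower bounds.** Each term of $\Psi$ is necessary for every learning rate. This identifies exactly which decay parameters give the optimal rate.
- **A moment threshold.** We find the best dimension-free rate for every moment $1\le r\le2$. The rate $T^{-1/4}$ is attainable if and only if $r\le4/3$.

## 2 RELATED WORK

**Convergence under second-moment noise.** Défossez et al. (2022) and Wang et al. (2023) compare Adam's denominator with a predictable proxy when $\beta_2$ is near one. Jin et al. (2026a;b) treat confidence dependence and generalized smoothness for horizon-calibrated parameters. Jin et al. (2026c) find exact mean-square rates in each fixed dimension for $\beta_2=1-1/T$, including $\Theta(T^{-1/2})$ under bounded variance. Theorem 5.2 shows that Algorithm 1 cannot attain this rate uniformly in the dimension. Kim & Fan (2026) obtain dimension-uniform $\ell_1$ bounds under coordinate-wise assumptions by tuning a separate $\epsilon$ for each coordinate.

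**Dependence on the decay parameters.** Reddi et al. (2018) show that skewed noise can reverse Adam's drift. Zhang et al. (2022) identify regions of convergence and divergence for finite sums. Kim (2026) uses outliers of frequency $1-\beta_2$ to prove a lower bound of order $\sqrt{1-\beta_2}$ for $\beta_1=0$ and sufficiently small steps. Our Lemma E.4 uses the same outlier scaling, and adds noise triggered by each outlier to cover all decay parameters and steps.

**Origins of the techniques.** From Anonymous (2026) we take the split of the corrected momentum into noise and drift, and the closing of the affine-variance bound through the expected objective gap. The Hölder step with exponent $4/3$ appears in Ward et al. (2019) and Zou et al. (2019). Grouping iterations into blocks is classical (Bertsekas & Tsitsiklis, 2000). Ivgi et al. (2023) use summation by parts against a monotone random weight.

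For lower bounds, interpolating a prescribed gradient sequence is standard (Cartis et al., 2010; Drori & Shamir, 2020). Goujaud et al. (2025) exploit oscillating heavy-ball trajectories. Jin et al. (2026c) use a rare shock followed by slow recovery in one dimension, and Kim & Fan (2026) use many coordinates of small scale.

## 3 PRELIMINARY

### 3.1 NOTATION

The norm $\|\cdot\|$ is Euclidean. Products, quotients, roots, absolute values, maxima and inequalities of vectors are coordinate-wise. The oracle returns $g_t=g(x_t;\xi_t)$ with i.i.d. seeds $\xi_t$, and $x_1$ is deterministic. Sample gradients $g=\nabla f(x;\xi)$ are a special case. Put

$$G_t=\nabla F(x_t),\qquad\zeta_t=g_t-G_t,\qquad\delta_i=1-\beta_i,\qquad\mu=\min\{\delta_1,\delta_2\}.$$

We use $0^0=1$. Unless stated otherwise, the constants $c,C>0$ and those hidden in $\asymp$ depend only on $L,\Delta,\sigma_0,\sigma_1,p,\epsilon$.

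### 3.2 DETAILS OF ADAM

**Algorithm 1 (Adam with bias correction).** Fix $\gamma,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m_0=v_0=0$, iterate

$$m_t=\beta_1m_{t-1}+\delta_1g_t,\qquad v_t=\beta_2v_{t-1}+\delta_2g_t^2,\qquad\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad\hat v_t=\frac{v_t}{1-\beta_2^t},$$

$$x_{t+1}=x_t-\gamma H_t\hat m_t,\qquad H_t=\frac1{\sqrt{\hat v_t}+\epsilon}.$$

Thus $\hat m_t=\sum_{k\le t}p_{t,k}g_k$ and $\hat v_t=\sum_{k\le t}q_{t,k}g_k^2$, with probability weights

$$p_{t,k}=\frac{\delta_1\beta_1^{t-k}}{1-\beta_1^t},\qquad q_{t,k}=\frac{\delta_2\beta_2^{t-k}}{1-\beta_2^t}.$$

For $1\le s\le t$ and $\ell\ge0$, we will use the elementary bounds

$$\frac1{1-\beta_i^t}\le1+\frac1{\delta_it},\qquad\frac{1-\beta_i^t}{1-\beta_i^s}\le\frac ts,\qquad\sum_{k\le t-\ell}p_{t,k}\le\beta_1^\ell,\qquad\sum_{k\le t-\ell}q_{t,k}\le\beta_2^\ell.\tag{1}$$

The momentum noise is $n_t=\sum_kp_{t,k}\zeta_k$, and the weighted squared gradient is $w_t=\langle G_t,H_tG_t\rangle$.

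### 3.3 ASSUMPTIONS AND CONDITIONS

The first three assumptions are those of the main theorem of Anonymous (2026).

**Assumption A [Bounded Infimum].** $F^*=\inf F>-\infty$ and $F(x_1)-F^*\le\Delta$, where $\Delta>0$.

**Assumption B [$L$-Smoothness].** $\nabla F$ is $L$-Lipschitz, where $L>0$.

**Assumption C [$p$-Affine Variance].** There are $\sigma_0,\sigma_1\ge0$ and $p\in[0,2]$ such that, for all $x$,

$$\mathbb Eg(x;\xi)=\nabla F(x),\qquad\mathbb E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^p.$$

Assumptions A and B imply $\|\nabla F\|^2\le2L(F-F^*)$. The next condition is used only in Corollary 4.5.

**Assumption B′ [Local $(L_0,L_1,q)$-Smoothness].** There are $L_0,r_0>0$, $L_1\ge0$ and $q\in[0,2)$ such that, whenever $\|x-y\|\le r_0$,

$$\|\nabla F(y)-\nabla F(x)\|\le(L_0+L_1\|\nabla F(x)\|^q)\|x-y\|.$$

## 4 MAIN RESULTS: DIMENSION-FREE CONVERGENCE FOR ALL DECAY PARAMETERS

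Fix an integer $1\le N\le1/\mu$ and let $K=\lceil T/N\rceil$. For the analysis, continue the algorithm through step $KN$. Put $t_j=jN+1$, and for $0\le j<K$ define

$$I_j=\{t_j,\dots,t_{j+1}-1\},\qquad A_j=\sum_{t\in I_j}H_t,\qquad R_j=\operatorname{diam}\{x_t:t_j\le t\le t_{j+1}\}.$$

Set $A_{-1}=(N/\epsilon)\mathbf 1$. The first lemma bounds the preconditioned noise accumulated in one block.

**Lemma 4.1 (Block noise).** *Suppose the oracle is unbiased and $\mathbb E\|\zeta_t\|^2\le\bar\sigma^2$ for $t\le KN$. There are random vectors $\chi_j\ge0$ such that*

$$\max_{\tau\in I_j}\Big|\sum_{t=t_j}^\tau H_tn_t\Big|\le\sqrt{A_{j-1}+A_j}\,\chi_j,\qquad\mathbb E\|\chi_j\|^2\le\frac{1500\,\bar\sigma^2}\epsilon.$$

The second lemma is deterministic.

**Lemma 4.2 (Blockwise weighted descent).** *Suppose A and B hold and $\kappa:=\frac{\gamma L}\epsilon\big(2N+\frac1{\delta_1}\big)\le\frac1{40}$. Let $V=2\Delta+4\gamma\sum_{j<K}\|\chi_j\|^2$. On every sample path,*

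$$\max_{t\le KN}(F(x_t)-F^*)\le\tfrac52V,\qquad\max_{t\le KN}\|G_t\|^2\le5LV,\qquad\sum_{t\le KN}w_t\le\frac{5V}\gamma,\qquad L\sum_{j<K}R_j^2\le\frac V2.$$

Together they give the main upper bound.

**Theorem 4.3.** *Suppose A, B and C hold. Let $T\ge1$ and $\beta_1,\beta_2\in[0,1)$ be arbitrary. Define*

$$\Sigma^2=\sigma_0^2+\sigma_1^2(20L\Delta)^{p/2},\qquad D_*=\epsilon+\sqrt{20L\Delta+\Sigma^2},$$

$$\mathcal E=\frac{L\Delta}{\delta_1T}+\Sigma\sqrt{\frac{L\Delta}T}+\Sigma^2\Big(\mu+\frac1T\Big),\qquad\gamma=\frac{\epsilon\Delta}{10^4\,T\mathcal E}.\tag{2}$$

*Then Algorithm 1 satisfies*

$$\mathbb E\max_{t\le T}(F(x_t)-F^*)\le10\Delta,\qquad\mathcal G_{4/3}^2\le\min\Big\{20L\Delta,\;2\cdot10^5\,\frac{D_*}\epsilon\,\mathcal E\Big\}.$$

*In particular, $\mathcal G_{4/3}\le C\Psi$.*

The choice $\delta_1=T^{-1/2}$ recovers the rate of Anonymous (2026) in a stronger moment. Beyond the moment $4/3$, we use longer momentum and a smaller step.

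**Theorem 4.4 (Higher moments).** *Suppose A, B and C hold. Fix $r\in[4/3,2]$ and $\beta_2\in[0,1)$. With $1-\beta_1=T^{2/(3r)-1}$ and $\gamma$ from (2),*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^r\le CT^{-1/3},$$

*where $C$ may also depend on $\beta_2$.*

Because Theorem 4.3 controls the running maximum of $F$, a truncation argument extends it to generalized smoothness.

**Corollary 4.5 (Generalized smoothness).** *Suppose A, B′ and C hold, and let $\rho\in(0,1)$. For all $T,\beta_1,\beta_2$, there is a learning rate such that*

$$\mathbb P\Big(\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|\le C_\rho\Psi\Big)\ge1-\rho.$$

*Here $C_\rho$ depends only on $\rho$, $\epsilon$ and the constants in the assumptions. The learning rate depends only on these and on $T,\beta_1,\beta_2$.*

Corollary 4.4 of Anonymous (2026) requires $\delta_1=T^{-1/2}$, $q\le1$, and the smoothness inequality for all pairs of points.

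**Why the longer memory suffices.** If $N\le1/\delta_1$, momentum has already averaged the noise over a block, so its correlation with $H_t$ is harmless. If $N\le1/\delta_2$, then $H_t$ is monotone on a block up to a deterministic factor, and summation by parts removes it from the noise sum. In both cases one block costs $O(\gamma\bar\sigma^2/\epsilon)$. This cost is linear in the coordinate variances, so summing over coordinates introduces no factor of $d$.

## 5 EXACT RATES UNDER DIMENSION SCALING

Fix $L,\Delta,\sigma_0,\epsilon>0$, $\sigma_1\ge0$ and $p\in[0,2]$. Let $\mathcal P$ be the class of all instances satisfying A, B and C, in all finite dimensions. Define

$$\mathcal R_r(T,\beta_1,\beta_2)=\inf_{\gamma>0}\;\sup_{\mathcal P}\;\mathcal G_r.$$

**Theorem 5.1 (Exact rate for every pair).** *For all $T\ge1$, $\beta_1,\beta_2\in[0,1)$ and $r\in[1,4/3]$,*

$$c\,\Psi\le\mathcal R_r(T,\beta_1,\beta_2)\le C\,\Psi.$$

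**Theorem 5.2 (Exact rate for every moment).** *For all $T\ge1$ and $r\in[1,2]$,*

$$\inf_{\beta_1,\beta_2}\mathcal R_r(T,\beta_1,\beta_2)\asymp\begin{cases}T^{-1/4},&1\le r\le4/3,\\T^{-1/(3r)},&4/3\le r\le2.\end{cases}$$

*For each fixed $\beta_2$, this order is attained by tuning $\beta_1$ and $\gamma$, with a constant that may depend on $\beta_2$.*

Both lower bounds already hold for finite sums with bounded variance. The proofs are in Appendix E.

**Interpretation.** Theorem 5.1 gives the rate $O(T^{-1/4})$ if and only if

$$1-\beta_1=\Omega(T^{-1/2})\qquad\text{and}\qquad1-\max\{\beta_1,\beta_2\}=O(T^{-1/2}).$$

For fixed $\beta_2$, the choice $1-\beta_1\asymp T^{-1/2}$ is therefore necessary. For fixed $\beta_1$, the exact requirement is $1-\beta_2=O(T^{-1/2})$.

The threshold in Theorem 5.2 comes from an outlier spread over many coordinates. Such an outlier passes through Adam's normalization almost unchanged. It can move the iterate to a point where the gradient is large and concentrated in one coordinate, and there normalization slows the return. For the tuning of Anonymous (2026), Lemma E.5 gives $\sup_{\mathcal P}\mathcal G_r^r=\Omega(T^{r/2-1})$. With that tuning, the worst-case mean squared gradient does not tend to zero.

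**Parameter scope.** As in Anonymous (2026), $\epsilon>0$ is fixed and the tuning uses the horizon and the problem constants. We do not claim sharp dependence on $\epsilon$ or on those constants. For $r>4/3$, we determine the best rate over the decay parameters, not the rate of each pair. Two of the hard instances use position-dependent noise, which Assumption C permits. More regular oracles may admit better rates.

## 6 CONCLUSION

Under $L$-smoothness and $p$-affine variance, Adam's dimension-free rate has three necessary terms: a statistical term, a bias set by the longer of its two memories, and a cost of excessive momentum. This description is exact for all decay parameters up to the moment $4/3$. Between $4/3$ and $2$, the best attainable $r$-th moment of the gradient norm has order $T^{-1/3}$.

# APPENDIX

## A PROOF OF LEMMA 4.1

For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

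**Case 1: $\delta_1N\le1$.** Martingale orthogonality and (1) give

$$\mathbb E\|n_t\|^2\le\bar\sigma^2\max_kp_{t,k}\le\bar\sigma^2(\delta_1+1/t).$$

For $j\ge1$, set $\chi_j^2=\epsilon^{-1}\sum_{t\in I_j}n_t^2$. Cauchy–Schwarz gives $\sum_{I_j}H_t|n_t|\le\sqrt{A_j}\chi_j$. Since $t>N$ on this block, $\mathbb E\|\chi_j\|^2\le2\bar\sigma^2/\epsilon$.

For $j=0$, set $\chi_0=(N\epsilon)^{-1/2}\sum_{t\le N}|n_t|$. Then $\sum_{I_0}H_t|n_t|\le\sqrt{A_{-1}}\chi_0$. Here $\|n_t\|_{L^2}\le\bar\sigma\sqrt{2/t}$, so $\mathbb E\|\chi_0\|^2\le8\bar\sigma^2/\epsilon$.

**Case 2: $\delta_1N>1$.** Now $N\ge2$ and $\delta_2\le1/N$, so $\beta_2^N\ge1/4$. Let $\lambda_t=\sum_{k\le t}\beta_2^{-k}$. Both $\lambda_t$ and $\lambda_t\hat v_t=\sum_{k\le t}\beta_2^{-k}g_k^2$ are nondecreasing. Together with (1), this shows

$$H_t/\sqrt{\lambda_t}\ \text{ is nonincreasing},\qquad\lambda_t/\lambda_s\le4t/s\quad\text{for }0\le t-s\le N.\tag{3}$$

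Consider an integer window $[s,u]$ with $u\le2s$ and $u-s<N$. Put $\omega_t=\sqrt{\lambda_t/\lambda_s}\le\sqrt8$. Abel's inequality, applied in each coordinate to the nonincreasing sequence $H_t/\omega_t$, gives

$$\max_{s\le\tau\le u}\Big|\sum_{t=s}^\tau H_tn_t\Big|\le H_sM_{s,u},\qquad M_{s,u}:=\max_{s\le\tau\le u}\Big|\sum_{t=s}^\tau\omega_tn_t\Big|.\tag{4}$$

With $\zeta_k=0$ for $k\le0$,

$$\sum_{t=s}^\tau\omega_tn_t=\sum_{l=0}^{u-1}\delta_1\beta_1^l\sum_{t=s}^\tau\frac{\omega_t}{1-\beta_1^t}\,\zeta_{t-l}.$$

For each lag $l$, the inner sum is a martingale in $\tau$. Apply Doob's $L^2$ inequality in each coordinate and Minkowski's inequality over $l$. By (1),

$$\|M_{s,u}\|_{L^2}\le2\sqrt8\,\bar\sigma\sqrt{u-s+1}\;\frac{1-\beta_1^u}{1-\beta_1^s}\le\bar\sigma\sqrt{128(u-s+1)}.\tag{5}$$

For $j\ge1$, take $[s,u]=I_j$. By (3), $H_k\ge H_sk/(2s)$ for $k\in I_{j-1}$. The mean of these indices $k$ is at least $s/2$, so $A_{j-1}\ge NH_s/4$. As $H_s\le1/\epsilon$, it follows that $H_s\le2\sqrt{A_{j-1}/(N\epsilon)}$. Hence $\chi_j=2M_{s,u}/\sqrt{N\epsilon}$ works, and $\mathbb E\|\chi_j\|^2\le512\bar\sigma^2/\epsilon$.

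For $j=0$, split $I_0$ into the windows $[2^l,\min\{2^{l+1}-1,N\}]$ with $2^l\le N$. Let $\chi_0$ be $(N\epsilon)^{-1/2}$ times the sum of their vectors $M_{s,u}$. By (4), every partial sum is bounded by $\sqrt{A_{-1}}\chi_0$. By (5),

$$\mathbb E\|\chi_0\|^2\le\frac{128}{(1-2^{-1/2})^2}\,\frac{\bar\sigma^2}\epsilon\le\frac{1500\bar\sigma^2}\epsilon.\qquad\square$$

## B PROOF OF LEMMA 4.2

Let $\Gamma_j=G_{t_j}$. For $t\in I_j$, write

$$\hat m_t=\Gamma_j+d_t+n_t,\qquad d_t=\sum_kp_{t,k}(G_k-\Gamma_j).$$

Define

$$W_j=\langle\Gamma_j,A_j\Gamma_j\rangle,\quad W_j'=\langle\Gamma_j,A_{j-1}\Gamma_j\rangle,\quad D_j=\sum_{t\in I_j}\langle d_t,H_td_t\rangle,\quad X_j=\|\chi_j\|^2.$$

Fix $J\le K$. Let $W,W',D,X$ denote the sums over $j<J$, and put $Q=W+D+X$. We repeatedly use $A_j\le N/\epsilon$ and $\gamma LN/\epsilon\le\kappa/2$.

**Block diameters.** For $\tau\in I_j$, Lemma 4.1 and Cauchy–Schwarz give

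$$\|x_{\tau+1}-x_{t_j}\|\le\gamma\sqrt{N/\epsilon}\,\big(\sqrt{W_j}+\sqrt{D_j}+\sqrt{2X_j}\big).$$

Therefore

$$\sum_{j<J}R_j^2\le\frac{16\gamma^2N}\epsilon Q,\qquad L\sum_{j<J}R_j^2\le8\kappa\gamma Q,\qquad\frac{2NL^2}\epsilon\sum_{j<J}R_j^2\le8\kappa^2Q.\tag{6}$$

**The gradient drift.** If $k\in I_l$ with $l<j$, then $\|x_k-x_{t_j}\|\le\sum_{h=l}^{j-1}R_h$. By (1), for $t\in I_j$,

$$\|d_t\|\le L\Big(R_j+\sum_{h<j}\beta_1^{(j-1-h)N}R_h\Big).$$

This convolution kernel has mass at most $1+(1-\beta_1^N)^{-1}\le2+1/(\delta_1N)$. Young's convolution inequality and (6) give

$$D\le\frac{NL^2}\epsilon\Big(2+\frac1{\delta_1N}\Big)^2\sum_{j<J}R_j^2\le16\kappa^2Q,\qquad\text{so}\qquad Q\le\frac{100}{99}(W+X).\tag{7}$$

**The preceding block's weights.** For $j\ge1$, we have $W_j'\le2W_{j-1}+2NL^2R_{j-1}^2/\epsilon$. Also $W_0'\le2NL\Delta/\epsilon\le\kappa\Delta/\gamma$. Thus

$$W'\le2W+8\kappa^2Q+\kappa\Delta/\gamma.\tag{8}$$

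**Descent.** Apply the smoothness inequality once per block and sum:

$$F(x_{t_J})-F^*\le\Delta-\gamma W+\gamma\sqrt{WD}+\gamma\sqrt{(W+W')X}+\frac L2\sum_{j<J}R_j^2.$$

By (7), $\sqrt{WD}\le4\kappa Q$. Also $\sqrt{(W+W')X}\le(W+W')/12+3X$. By (6) and (8), the right side is at most

$$\Big(1+\frac\kappa{12}\Big)\Delta-\frac34\gamma W+3\gamma X+\Big(8\kappa+\frac23\kappa^2\Big)\gamma Q.$$

The last term is at most $\gamma(W+X)/4$, by (7) and $\kappa\le1/40$. Hence, for every $J\le K$,

$$F(x_{t_J})-F^*+\frac\gamma2W\le V.$$

**The four bounds.** Take $J=K$. Then $\gamma W\le2V$ and $\gamma X\le V/4$, so $\gamma Q\le\frac52V$. Now (6) gives $L\sum_jR_j^2\le V/2$. For $t\in I_j$,

$$F(x_t)-F^*\le F(x_{t_j})-F^*+\frac{\|\Gamma_j\|^2}{2L}+LR_j^2\le\frac52V,$$

which implies $\|G_t\|^2\le5LV$. Finally, (6) gives $\sum_tw_t\le2W+8\kappa^2Q\le5V/\gamma$. $\square$

## C PROOFS OF THEOREMS 4.3 AND 4.4

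### C.1 PROOF OF THEOREM 4.3

**Finiteness of the moments.** Assumptions B and C bound $\mathbb E\|g_t\|^2$ by an affine function of $\mathbb E\|x_t-x_1\|^2$. Also $\|x_{t+1}-x_t\|\le\gamma\|\hat m_t\|/\epsilon$. By induction, $x_t$ and $g_t$ have finite second moments.

**Block length.** By (2), $\gamma\le10^{-4}\epsilon\delta_1/L$. Choose

$$N=\Big\lfloor\min\Big\{\frac1\mu,\frac\epsilon{120\gamma L}\Big\}\Big\rfloor\ge1.$$

Then $\kappa\le1/40$ and $K\le1+2T\mu+240T\gamma L/\epsilon$. Using (2) again,

$$\frac{\gamma K\Sigma^2}\epsilon\le(2\cdot10^{-4}+240\cdot10^{-8})\Delta\le\frac\Delta{3000}.\tag{9}$$

**Closing the variance bound.** Let $\bar\sigma^2=\max_{t\le KN}\mathbb E\|\zeta_t\|^2$ and $y=\mathbb EV/(4\Delta)$. Both are finite. Assumption C, Jensen's inequality and Lemma 4.2 give

$$\bar\sigma^2\le\sigma_0^2+\sigma_1^2(20L\Delta y)^{p/2}\le\Sigma^2\max\{1,y\}.$$

Lemma 4.1 gives $\mathbb EV\le2\Delta+6000\gamma K\bar\sigma^2/\epsilon$. By (9), $y\le\frac12+\frac12\max\{1,y\}$, so $y\le1$. Consequently,

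$$\mathbb EV\le4\Delta,\qquad\bar\sigma\le\Sigma,\qquad\mathbb E(V-2\Delta)\le6000\gamma K\Sigma^2/\epsilon.\tag{10}$$

Lemma 4.2 now gives the bound on the running maximum, and $\mathbb E\|G_t\|^2\le20L\Delta$.

**Removing the weights.** Pathwise,

$$\|G_t\|^2\le\big(\epsilon+\sqrt{\|\hat v_t\|_1}\big)\,w_t.\tag{11}$$

Since $\mathbb E\|\hat v_t\|_1\le20L\Delta+\Sigma^2$, the first factor has $L^2$ norm at most $D_*$. Apply Hölder's inequality jointly over time and randomness:

$$\mathcal G_{4/3}^{4/3}\le D_*^{2/3}\Big(\frac1T\sum_t\mathbb Ew_t\Big)^{2/3}\le\Big(\frac{20D_*\Delta}{\gamma T}\Big)^{2/3}.$$

Substituting (2) finishes the proof. $\square$

### C.2 PROOF OF THEOREM 4.4

In this proof, constants may depend on $\beta_2$. Put $S=T^{2/(3r)}\le\sqrt T$, so that $\delta_1=S/T$. The choices in C.1 then give

$$\mathcal E\asymp1/S,\qquad\gamma\asymp S/T,\qquad N\asymp T/S,\qquad K\asymp S.$$

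By (10),

$$\mathbb E(V-2\Delta)\le CS^2/T.\tag{12}$$

Let $\vartheta_k=\|\zeta_k\|^2/(1+\sigma_0^2+\sigma_1^2\|G_k\|^p)$. Its conditional mean given the past is at most one. Since $V\ge2\Delta$ and $\|G_k\|^2\le5LV$, we also have $\|g_k\|^2\le CV(1+\vartheta_k)$. Define

$$Z_t=\sum_{t-N<k\le t}q_{t,k}\vartheta_k,\qquad Z_t'=\sum_{k\le t-N}q_{t,k}\vartheta_k.$$

The following three events cover all outcomes. We bound the contribution of each to $\mathcal G_r^r$.

**Moderate denominator: $Z_t\le4/\delta_2$ and $Z_t'\le1$.** Here $\|\hat v_t\|_1\le CV$. By (11) and Lemma 4.2, the sum of $\|G_t\|^2/T$ over these times is at most $C\min\{V,V^{3/2}/S\}$. By Jensen's inequality, the corresponding sum of $\|G_t\|^r/T$ is at most

$$C\min\{V^{r/2},\,V^{3r/4}S^{-r/2}\}.$$

If $V\le4\Delta$, this is at most $CS^{-r/2}$. In general, the minimum is at most $VS^{r-2}$: use its first entry when $V\ge S^2$ and its second otherwise, noting that $r/2\le1\le3r/4$. When $V>4\Delta$, we have $V\le2(V-2\Delta)$. By (12), the expected contribution is at most $C(S^{-r/2}+S^r/T)$.

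**Recent large noise: $Z_t>4/\delta_2$.** Set $R_{-1}=0$. For $t\in I_j$ and $t-N<k\le t$,

$$\|G_t\|^r\le2\|G_k\|^r+2L^r(R_{j-1}+R_j)^r.$$

Average this over $k$ with weights $q_{t,k}\vartheta_k/Z_t$. On the present event,

$$\|G_t\|^r\le\frac{\delta_2}2\sum_{k\le t}q_{t,k}\vartheta_k\|G_k\|^r+2L^r(R_{j-1}+R_j)^r.$$

We have $\mathbb E[\vartheta_k\|G_k\|^r]\le\mathbb E\|G_k\|^r$. Also $q_{t,k}\le\beta_2^{t-k}$, so $\sum_{t\ge k}q_{t,k}\le1/\delta_2$. The first term therefore contributes at most $\frac12\mathcal G_r^r$. By Lemma 4.2 and Jensen's inequality, the second contributes at most $C(N\,\mathbb EV/T)^{r/2}\le CS^{-r/2}$.

**Old large noise: $Z_t'>1$.** By (1) and Markov's inequality, this event has probability at most $\beta_2^N$. Since $N\ge c\sqrt T$, that is at most $C/T$. Moreover,

$$\|G_t\|^r\le CV^{r/2}\le C\big(S^r+(V-2\Delta)S^{r-2}\big).$$

By (12), the contribution is at most $CS^r/T$.

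Adding the three bounds and absorbing $\frac12\mathcal G_r^r$ gives $\mathcal G_r^r\le C(S^{-r/2}+S^r/T)$. Both terms in parentheses equal $T^{-1/3}$. $\square$

## D PROOF OF COROLLARY 4.5

Put $Q_0=20\Delta/\rho$. At a point $x$, let $h=\|\nabla F(x)\|$. Under B′, a step of length $\tau=\min\{r_0,h/(L_0+L_1h^q)\}$ along $-\nabla F(x)$ decreases $F$ by at least $\tau h/2$. Since $q<2$, this decrease tends to infinity with $h$. Hence $h\le\bar h$ on $\{F-F^*\le2Q_0\}$, where $\bar h$ depends only on $Q_0,L_0,L_1,q,r_0$.

Define

$$\varphi(z)=\int_0^z\min\{1,(2-u/Q_0)_+\}\,du,\qquad\tilde F=\varphi(F-F^*),\qquad\tilde g=\varphi'(F-F^*)\,g.$$

The map $\nabla\tilde F=\varphi'(F-F^*)\nabla F$ is locally Lipschitz. Its pointwise Lipschitz constant is at most $\tilde L=L_0+L_1\bar h^q+\bar h^2/Q_0$ on $\{F-F^*\le2Q_0\}$, and is zero elsewhere. Thus $\tilde F$ is $\tilde L$-smooth, with infimum zero and initial value at most $\Delta$. The oracle $\tilde g$ is unbiased for $\nabla\tilde F$, with variance at most $\sigma_0^2+\sigma_1^2\bar h^p$.

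Apply Theorem 4.3 to $(\tilde F,\tilde g)$, using the same seeds as the original run. By Markov's inequality, all $T$ modified iterates satisfy $\tilde F\le Q_0$ with probability at least $1-\rho/2$. On that event $\varphi'=1$ at every iterate, so the two runs and their gradients coincide. A second application of Markov's inequality bounds the modified average gradient norm by $C_\rho\Psi$ with probability at least $1-\rho/2$. A union bound finishes the proof. $\square$

## E PROOFS OF THE LOWER BOUNDS

Throughout, $T,\gamma,\beta_1,\beta_2$ are arbitrary, $\eta=\gamma L/\epsilon$, and suprema are over $\mathcal P$.

### E.1 TWO REDUCTIONS

**Spreading over coordinates.** Let $e=\mathbf 1/\sqrt n\in\mathbb R^n$. Suppose the stochastic gradients in a group of $n$ coordinates are $g_te$, with scalar $g_t$. The component $y_t$ of the iterate along $e$ then obeys

$$y_{t+1}=y_t-\gamma h_t\sum_kp_{t,k}g_k,\qquad h_t=\Big(\epsilon+\sqrt{\tfrac1n\textstyle\sum_kq_{t,k}g_k^2}\Big)^{-1}.\tag{13}$$

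For bounded $g_k$, we have $h_t\to1/\epsilon$ as $n\to\infty$.

**Finite-sum realization.** Each oracle below has noise $\zeta(x;\xi)$ of variance at most $\sigma_0^2$. Its seed takes finitely many values with rational probabilities, so it can be drawn uniformly from a finite dataset. Only finitely many points $w$ are reachable in $T$ steps. Choose $\varrho$ so that the balls of radius $\varrho$ about these points are disjoint, and set

$$f(x;\xi)=F(x)+\sum_w\big(1-\|x-w\|^2/\varrho^2\big)_+^2\,\langle\zeta(w;\xi),x-w\rangle.$$

Then $\mathbb Ef=F$, and $\nabla f$ equals the oracle at every reachable point. For $u=\|x-w\|/\varrho\le1$, the new noise is a symmetric matrix applied to $\zeta(w;\xi)$. Its eigenvalues $(1-u^2)^2$ and $(1-u^2)(1-5u^2)$ lie in $[-1,1]$, so the variance bound is preserved.

### E.2 SMALL STEPS, LONG MOMENTUM, AND NOISE

**Lemma E.1.** $\sup\mathcal G_1\ge\sqrt{L\Delta/(1+\eta T)}$.

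*Proof.* Call the right side $a$. In one dimension, use exact gradients of a function with $F'(z)=\min\{a,Lz_+\}$, and start at $z_1=a/L+\gamma Ta/\epsilon$. The initial gap is at most $a^2(1+\eta T)/L=\Delta$. Each step has length at most $\gamma a/\epsilon$, so $F'(z_t)=a$ for all $t\le T$. $\square$

**Lemma E.2.** $\sup\mathcal G_1\ge c/\sqrt{1+\delta_1T}$.

*Proof.* Let $\Lambda_t=(1-\beta_1^t)/\delta_1$ and $\Lambda=\Lambda_T$. By (1), $T/(1+\delta_1T)\le\Lambda\le T$. It suffices to prove the bound $c\sqrt{\Lambda/T}$. If $\eta\Lambda\le4\cdot10^4$, this follows from Lemma E.1. The remaining cases also use exact gradients.

**Large steps: $\eta\ge4\pi$.** Put $a=\min\{\epsilon,\sqrt{L\Delta/2}\}$ and $h=\gamma a/(a+\epsilon)$. Then $2\pi/h\le L/a$, so some integer multiple $\omega$ of $2\pi/h$ lies in $[L/(2a),L/a]$. The function $F(z)=(a/\omega)\sin\omega z$ is $L$-smooth and has gap at most $\Delta$ at $z_1=0$. By induction, $z_t=-(t-1)h$ and $F'(z_t)=a$ for all $t$.

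**Intermediate steps: $\eta<4\pi$ and $\eta\Lambda>4\cdot10^4$.** Define

$$\omega=\sqrt{\frac\eta{4\Lambda}},\qquad b^2=\frac{\epsilon\Delta}{24\gamma T},\qquad a=b\omega\Lambda=\sqrt{\frac{L\Delta\Lambda}{96T}}.$$

Then $\omega<1$, $\omega\Lambda>100$ and $100b\le a\le bT$. Prescribe the scalars

$$u_t=b(2+\sin\omega t)\quad(t\ge0),\qquad g_t=u_{t-1}+\Lambda_t(u_t-u_{t-1})\quad(1\le t\le T).$$

Corrected momentum satisfies $\hat m_1=g_1$ and $\hat m_t=\hat m_{t-1}+(g_t-\hat m_{t-1})/\Lambda_t$. Hence $\sum_kp_{t,k}g_k=u_t$. Also $|g_t|\le2a$, and

$$|g_{t+1}-g_t|=\big|(1+\beta_1^t)(u_t-u_{t-1})+\Lambda_{t+1}(u_{t+1}-2u_t+u_{t-1})\big|\le b(2\omega+\Lambda\omega^2)\le\frac{b\eta}2.$$

Define $y_t$ by (13) with $y_1=0$. For large $n$, we have $h_t\ge1/(2\epsilon)$, so $y_t-y_{t+1}\ge b\eta/(2L)$. Let $\phi'$ interpolate the points $(y_t,g_t)$ linearly. Outside $[y_T,y_1]$, let it go to zero with slope $\pm L$ and then stay zero. The function $F(x)=\phi(\langle e,x\rangle)$ is $L$-smooth, and Adam started at zero follows the prescribed trajectory.

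We next check the initial gap. The definition of $g_t$ gives

$$(u_t+u_{t-1})g_t=(u_t+u_{t-1})u_{t-1}+\Lambda_t(u_t^2-u_{t-1}^2).$$

Since $\Lambda_t$ is nondecreasing and $u_0g_1>0$, for $\tau\le T$ we obtain

$$\sum_{t<\tau}u_t(g_t+g_{t+1})\le\sum_{t\le\tau}(u_t+u_{t-1})g_t+u_\tau|g_\tau|\le(18+9+6)b^2T.$$

Since $h_t\to1/\epsilon$, for large $n$ and all $\tau\le T$ it follows that

$$\phi(y_1)-\phi(y_\tau)=\frac\gamma2\sum_{t<\tau}h_tu_t(g_t+g_{t+1})\le\frac{17\gamma b^2T}\epsilon.$$

Between two nodes, $\phi$ drops by at most a further $6\gamma ab/\epsilon\le6\gamma b^2T/\epsilon$. Beyond an end node, it drops by at most $2a^2/L\le\gamma b^2T/\epsilon$. The gap is therefore at most $24\gamma b^2T/\epsilon=\Delta$.

Finally, for $t>T/2$ we have $\Lambda_t\ge\Lambda/2$ and $|u_t-u_{t-1}|\ge0.9\,b\omega\cos^2(\omega(t-\frac12))$. Since $\omega T>100$, the sum of these squared cosines over $T/2<t\le T$ is at least $T/4-1/(2\sin\omega)\ge T/5$. Thus $\frac1T\sum_t|g_t|\ge0.09a-3b\ge0.06a$. $\square$

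The next bound is known for all algorithms (Arjevani et al., 2023). We include a direct proof for Adam so that the finite-sum reduction applies.

**Lemma E.3.** $\sup\mathcal G_1\ge cT^{-1/4}$.

*Proof.* By Lemmas E.1 and E.2, we may assume $T\ge36$ and $\eta,\delta_1\ge T^{-1/2}$. Put $\ell=\lceil\sqrt T\rceil$ and $\lambda=\epsilon/(8\gamma\ell)\le L$. Take $F(x)=\frac\lambda2\langle e,x\rangle^2$, $x_1=0$, and noise $\sigma_0U_te$, where the $U_t$ are independent uniform signs.

As $n\to\infty$ in (13), the scalar gradient $\lambda y_t$ converges on each sample path to $-\frac{\sigma_0}{8\ell}\sum_kc_{t,k}U_k$. Here $c_{t,k}=0$ for $t\le k$, and

$$c_{t+1,k}=c_{t,k}+p_{t,k}-\frac1{8\ell}\sum_{s\le t}p_{t,s}c_{s,k}\qquad(t\ge k).$$

Let $P_{t,k}=\sum_{s=k}^{t-1}p_{s,k}$, which is nondecreasing in $t$. For $t-k\le2\ell$,

$$|c_{t,k}-P_{t,k}|\le\tfrac14\max_{s\le t}|c_{s,k}|.$$

This bounds the maximum by $\frac43P_{t,k}$, and so $c_{t,k}\ge\frac23P_{t,k}$. If also $t-k\ge\ell$, then $P_{t,k}\ge1-\beta_1^\ell>0.6$.

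For each $t>2\ell$, at least $\ell$ coefficients therefore exceed $0.4$. By Khintchine's inequality, the limiting gradient has expected absolute value at least $c\sigma_0/\sqrt\ell$. At least half of the times $t\le T$ satisfy $t>2\ell$. $\square$

### E.3 THE NORMALIZATION BIAS

**Lemma E.4.** $\sup\mathcal G_1\ge c\sqrt\mu$.

*Proof.* Let $N=\lfloor1/\mu\rfloor$, so that $\delta_1N,\delta_2N\ge1/2$. If $T<2N$, then $\mu<2/T$ and Lemma E.2 suffices. Otherwise put

$$s=\tfrac12\min\{\sigma_0,\epsilon,\sqrt{L\Delta}\},\qquad\theta=\frac1{56},\qquad\nu=\frac{\theta^2}N,\qquad M=\frac s{\sqrt\nu},\qquad a=\frac{M\nu s}{16\epsilon}.$$

Then $a\le M\nu=\theta s/\sqrt N$ and $a\asymp\sqrt\mu$.

**The instance.** Use coordinates $(z,y)\in\mathbb R\times\mathbb R^T$ and start at zero. The objective depends only on $z$, with derivative $\min\{a,(Lz+a)_+\}$. Its initial gap is $a^2/(2L)\le\Delta$.

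The seed consists of $B_t\sim\mathrm{Bernoulli}(\nu)$ and an independent uniform sign $U_t$. Let $J_t$ indicate that $B_k=1$ for some $t-N\le k<t$. The noise in the $z$-coordinate is

$$\zeta_t=M(B_t-\nu)+sJ_t(1-B_t)U_t.$$

At step $t\le T$, the oracle also puts noise $s(B_t-\nu)$ in the $t$-th coordinate of $y$.

This oracle is a function of the query point and the fresh seed only. Indeed, coordinate $k$ of $y$ is zero before update $k$. Afterwards it is negative if $B_k=1$ and positive otherwise. The oracle therefore reads $t$ as one plus the number of nonzero coordinates of $y$, and reads $J_t$ from their signs. Applied at any point, this rule gives centered noise of variance at most $3s^2\le\sigma_0^2$.

**The mean update points uphill.** All quantities now refer to the $z$-coordinate. Let $\hat v_t^0$ and $H_t^0$ be computed from $g_t^0=\zeta_t+M\nu$ in place of $g_t$. Since

$$|g_t^0|=MB_t+sJ_t(1-B_t),$$

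they do not depend on the signs $U_k$. As $|g_t-g_t^0|\le M\nu$, the triangle inequality gives $|H_t-H_t^0|\le M\nu/\epsilon^2$. Also $\mathbb E|\zeta_k|\le2M\nu+sN\nu\le3\theta s$. Therefore

$$\mathbb E[H_tn_t]\le\frac{3\theta M\nu s}{\epsilon^2}+M\nu\sum_kp_{t,k}\big(\mathbb E[H_t^0\mid B_k=1]-\mathbb EH_t^0\big).\tag{14}$$

A geometric sum gives $\sum_k\sqrt{q_{t,k}}\le2/\sqrt{\delta_2}$. Hence

$$\mathbb E\sqrt{\hat v_t^0}\le\frac{2M\nu}{\sqrt{\delta_2}}+s\sqrt{N\nu}\le4\theta s,\qquad\text{so}\qquad\mathbb EH_t^0\ge\frac1\epsilon-\frac{4\theta s}{\epsilon^2}.$$

Suppose $B_k=1$ and $0\le t-k<N$. Then $|g_l^0|\ge s$ for $k<l\le t$. Since $\delta_2M^2\ge s^2$,

$$\hat v_t^0\ge\delta_2\beta_2^{t-k}M^2+(1-\beta_2^{t-k})s^2\ge s^2,\qquad\text{so}\qquad H_t^0\le\frac1\epsilon-\frac{2s}{3\epsilon^2}.$$

By (1), the indices with $t-k<N$ carry weight at least $1-\beta_1^N\ge3/8$. For the other indices, use $H_t^0\le1/\epsilon$. The true derivative is at most $a$, so (14) yields

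$$\mathbb E[H_t\hat m_t]\le\frac a\epsilon+\frac{M\nu s}{\epsilon^2}\Big(7\theta-\frac14\Big)=-\frac a\epsilon.$$

**Time spent on the slope.** Let $Y_t=z_{t+1}/\gamma=-\sum_{k\le t}H_k\hat m_k$. We have shown $\mathbb EY_t\ge at/\epsilon\ge ct/\sqrt N$. For $N\le t<T$, Lemma 4.1 gives

$$\|Y_t\|_{L^2}\le\frac{at}\epsilon+\Big\lceil\frac tN\Big\rceil\frac{\sigma_0\sqrt{3000N}}\epsilon\le\frac{Ct}{\sqrt N}.$$

By Cauchy–Schwarz, $\mathbb P(Y_t>0)\ge(\mathbb EY_t)^2/\mathbb EY_t^2\ge c$. On this event the gradient norm at step $t+1$ equals $a$. This applies to $T-N\ge T/2$ iterates, so $\mathcal G_1\ge ca$. $\square$

### E.4 A SPREAD OUTLIER WITH SLOW RECOVERY

**Lemma E.5.** *Let $S=T\min\{\eta,\delta_1\}$. There is $S_0$, depending only on $\sigma_0/\epsilon$, such that $S\ge S_0$ implies*

$$\sup\mathcal G_r^r\ge cS^r/T\qquad(1\le r\le2).$$

*The instance has dimension $O(T^2)$.*

*Proof.* **The instance.** Fix two smooth nondecreasing functions:

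- $\phi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\psi:\mathbb R\to[0,4]$ equals $2+u$ for $u\in[-1,1]$, is constant on each side of $[-2,2]$, and satisfies $\psi'\le1$.

Put $M=256\epsilon T$, $R=4\gamma T=\gamma M/(64\epsilon)$ and $n=(257T)^2$. For $(z,x')\in\mathbb R\times\mathbb R^n$, write $y=\langle e,x'\rangle$ and define

$$F(z,x')=aR\,\psi(z/R)\,\phi(y/R).$$

For an absolute constant $C_0\ge1$,

$$\|\nabla^2F\|\le C_0a/R,\qquad0\le\partial_yF\le C_0a,\qquad0\le\partial_zF\le a.$$

Take $a=\epsilon S/C_0$. Then $F$ is $L$-smooth and $\partial_yF\le\epsilon S\le\delta_1M/4$. Start at zero, which is a global minimizer.

Choose a rational $\nu\in[\sigma_0^2/(2M^2),\sigma_0^2/M^2]$. Take $S_0\ge4$ large enough that $\nu T\le S_0/(64T)\le\delta_1/64$. The noise acts only on $x'$ and equals

$$-M(B_t-\nu)\,\mathbf 1\{y\le0\}\,e,\qquad B_t\sim\mathrm{Bernoulli}(\nu).$$

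Its variance is at most $\sigma_0^2$. The choice of $n$ ensures $h_t\in[1/(2\epsilon),1/\epsilon]$ in (13).

**Crossing to $y\ge R$.** With probability at least $c/T$, the first index $k$ with $B_k=1$ satisfies $k\le T/4$. We work on this event.

Before update $k$, we have $y\le0$, the true gradient vanishes, and $z=0$. In particular,

$$y_k\ge-\gamma TM\nu/\epsilon\ge-\delta_1R.$$

Let $m_t^y$ be the uncorrected momentum along $e$. Then $m_k^y\le M\nu-\delta_1M\le-\delta_1M/2$. Bias correction can only increase its magnitude, so $y_{k+1}\ge15\delta_1R>0$ and the noise switches off.

Let $\ell=\lceil1/(2\delta_1)\rceil\le1/\delta_1$. For $0\le j<\ell$, we have $j\delta_1\le1/2$ and $\beta_1^j\ge1/2$. By induction, $y$ keeps increasing and

$$m_{k+j}^y\le-\beta_1^j\,\frac{\delta_1M}2+j\delta_1\,\frac{\delta_1M}4\le-\frac{\delta_1M}8.$$

Each of these $\ell$ updates increases $y$ by at least $4\delta_1R$, so $y_{k+\ell}\ge R$. From then on $\partial_yF=0$, there is no noise, and $m_t^y\le0$. Hence $y_t\ge R$ for all later $t$.

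**Slow motion in $z$.** During the $\ell$ crossing updates, $z$ moves by at most $\gamma\ell a/\epsilon\le\gamma T\le R/2$. Afterwards, $\partial_zF=a$ as long as $|z|\le R$. At the $j$-th such update, (1) shows that the $z$-coordinate satisfies $\hat v_t\ge a^2j/T$, while $|\hat m_t|\le a$. The total further displacement is at most

$$\gamma\sum_{j\le T}\sqrt{T/j}\le2\gamma T=R/2.$$

By induction, $|z_t|\le R$ through time $T$. Thus $\|G_t\|=a$ for $k+\ell\le t\le T$. Since $k+\ell\le T/4+T/S\le T/2$, we conclude that $\mathcal G_r^r\ge ca^r/T$. $\square$

### E.5 PROOFS OF THEOREMS 5.1 AND 5.2

The quantity $\mathcal G_r$ is nondecreasing in $r$. Lemmas E.2, E.3 and E.4 hold for every $\gamma$, so together they give $\mathcal R_1\ge c\Psi$. Theorem 4.3 gives $\mathcal R_{4/3}\le C\Psi$. This proves Theorem 5.1. With the choice $\delta_1=T^{-1/2}$, it also proves Theorem 5.2 for $r\le4/3$.

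Now let $4/3\le r\le2$. Put $S_*=T^{2/(3r)}$ and $S=T\min\{\eta,\delta_1\}$.

- If $S\le\max\{S_*,S_0\}$, Lemmas E.1 and E.2 give $\sup\mathcal G_r\ge c(1+S)^{-1/2}\ge cT^{-1/(3r)}$.
- Otherwise, Lemma E.5 gives $\sup\mathcal G_r^r\ge cS_*^r/T=cT^{-1/3}$.

These bounds hold for all $\gamma,\beta_1,\beta_2$. Theorem 4.4 matches them for each fixed $\beta_2$, which proves Theorem 5.2. $\square$
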